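\documentclass[final]{siamltex}
\usepackage{amssymb,amsmath,amsfonts}

\newtheorem{example}[theorem]{Example}
\newcommand{\C}{\mathbb{C}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\kwc}{k_{\rm wc}}
\newcommand{\kid}{k_{\rm id}}
\newcommand{\eps}{\varepsilon}

\title{Ideal and worst-case GMRES iteration counts agree up to a logarithm
when the field of values excludes the origin}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $A$ be a complex matrix whose field of values does not contain the origin.
We prove that if $k$ steps of GMRES reduce every complex initial residual by a
factor $\eps\leq 1/2$, then one fixed residual polynomial of degree
$O(k\log 2k)$ does the same for all of them. The constant is absolute. Thus, for
these matrices, every bound on the worst-case GMRES iteration count also holds
for ideal GMRES, up to a logarithmic factor. We show that a factor of order
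$\log k/\log\log k$ can be necessary, and we prove a related bound in terms of a
single GMRES run with a complex Gaussian initial residual.
\end{abstract}

\pagestyle{myheadings}
\thispagestyle{plain}
\markboth{IDEAL AND WORST-CASE GMRES}{IDEAL AND WORST-CASE GMRES}

\section{Introduction}

Let $Ax=b$ be a linear algebraic system with $A\in\C^{n\times n}$ nonsingular.
Starting from an initial residual $r_0$, the $k$th step of the GMRES
method~\cite{SaSc1986} produces a residual $r_k$ of Euclidean norm
\[
\|r_k\|=\min_{p\in\pi_k}\|p(A)r_0\|,
\]
where $\pi_k$ consists of the complex polynomials of degree at most $k$ that
satisfy $p(0)=1$. Two quantities are commonly used to remove $r_0$ from the
convergence analysis, the {\em worst-case GMRES} value $\Psi_k(A)$ and the
{\em ideal GMRES} value $\varphi_k(A)$ of Greenbaum and
Trefethen~\cite{GrTr1994}:
\begin{equation}\label{eqn:values}
\Psi_k(A)\equiv\max_{v\in\C^n,\ \|v\|=1}\ \min_{p\in\pi_k}\|p(A)v\|
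\;\leq\;\min_{p\in\pi_k}\|p(A)\|\equiv\varphi_k(A).
\end{equation}
The first describes the method. The second is the one that is estimated when
spectral sets or pseudospectra are used, and it can be computed by semidefinite
programming; see~\cite{ToTr1998,FaLiTi2025}. We denote the corresponding
iteration counts by
\[
\kwc(\eps)\equiv\min\{k:\Psi_k(A)\leq\eps\},\qquad
\kid(\eps)\equiv\min\{k:\varphi_k(A)\leq\eps\}.
\]

Equality holds in \eqref{eqn:values} when $A$ is normal or
$k=1$~\cite{GrGu1994,Jo1994}, but not in general~\cite{FaJoKnMa1996}.
Toh~\cite{To1997} found $4\times4$ matrices for which $\Psi_3/\varphi_3$ is
arbitrarily small, and further examples are given in~\cite{FaLiTi2013}. Faber,
Liesen and Tich\'y~\cite{FaLiTi2025} have recently given necessary and
sufficient conditions for equality. For bounded operators there are asymptotic
comparisons of $\|p(A)v\|$ and $\|p(A)\|$ in terms of
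capacity~\cite{Mu1992,Ne1993}. These results do not say how many additional
steps a fixed polynomial needs in order to catch up with GMRES.

Many applications lead to matrices whose field of values ${\cal F}(A)$ has a
positive distance $\nu(A)$ from the origin. For such a matrix let
\[
\xi\equiv\frac{1}{\nu(A)\nu(A^{-1})}\;\geq\;\|A\|\,\|A^{-1}\|.
\]
The bound of Elman~\cite{El1982}, in the stronger form due to
Starke~\cite{St1997} and Eiermann and Ernst~\cite{EiEr2001}, reads
\begin{equation}\label{eqn:Starke}
\Psi_k(A)\leq(1-1/\xi)^{k/2}.
\end{equation}
Other bounds based on ${\cal F}(A)$ can be found in~\cite{BeGoTy2005,Em2024}.
Liesen and Tich\'y~\cite{LiTi2012} showed that \eqref{eqn:Starke} remains true
with $\varphi_k(A)$ on the left. Their argument is the chain
\begin{equation}\label{eqn:chain}
\varphi_j(A)\leq\varphi_1(A)^j=\Psi_1(A)^j,
\end{equation}
so it applies to those bounds that come from a single GMRES step. Such bounds
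can be far from the actual worst case, for instance when the convergence is
superlinear. One would like to know whether {\em every} worst-case bound for
these matrices carries over to ideal GMRES.

The goal of this paper is to show that it does, at the price of a logarithm.
In Section~\ref{sec:proof} we prove a multistep analogue of \eqref{eqn:chain},
which implies that
\begin{equation}\label{eqn:counts}
\kwc(\eps)\;\leq\;\kid(\eps)\;\leq\;
C\,\kwc(\eps)\,\log\bigl(2\min\{\kwc(\eps),\xi\}\bigr)
\end{equation}
whenever $0\notin{\cal F}(A)$ and $0<\eps\leq1/2$. The constant $C$ is absolute.
In particular, the factor $C\log(2\kwc(\eps))$ is valid regardless of the order
of $A$, its condition number, its departure from normality, and the distance of
${\cal F}(A)$ from the origin. In Section~\ref{sec:sharp} we show that this
factor is optimal up to $\log\log\kwc(\eps)$, and that the assumption on
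${\cal F}(A)$ cannot be dropped. Section~\ref{sec:random} treats random initial
residuals.

We work in exact arithmetic, and the maximum in \eqref{eqn:values} is taken over
complex vectors even when $A$ is real. Unless stated otherwise, $C$ and $c$
denote positive absolute constants, which may change from line to line and which
we have not tried to optimize.

\section{Proof of the transfer bound}\label{sec:proof}

Let $0\notin{\cal F}(A)$. Multiplication of $A$ by a nonzero scalar does not
change $\Psi_k$, $\varphi_k$ or $\xi$. Since ${\cal F}(A)$ is convex, we may
therefore assume that the Hermitian part of $A$ is positive definite. We fix an
integer $k\geq1$ that is smaller than the degree of the minimal polynomial of
$A$, and a real parameter $d\geq k+1$. Only $d=k+1$ is needed before
Section~\ref{sec:random}.

The proof has three parts. We first construct an inclusion set $\Sigma$ for the
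spectrum on which some polynomial in $\pi_k$ is bounded by $5\Psi_k(A)$. We then
bound the resolvent outside $\Sigma$ in terms of the Green function of $\Sigma$.
This bound may be exponentially large in $k$, and the last part compensates for
it by raising the degree by a logarithmic factor. Lemniscates, resolvent
integrals and Green functions are familiar in this context;
see~\cite{NaReTr1992,DrToTr1998}. The facts from potential theory that we use
are in~\cite{Ra1995}.

For $x\in\C^n$ let
\[
K(x)\equiv[x,Ax,\dots,A^kx],\qquad D(x)\equiv\det\bigl(K(x)^HK(x)\bigr)^{1/2}.
\]
The function $D$ is not identically zero. It is the Euclidean norm of the vector
of maximal minors of $K(x)$, which are homogeneous polynomials of degree $k+1$.
Hence $\log D$ is plurisubharmonic. For $Y\in\C^{n\times k}$ with orthonormal
columns define
\[
q_{x,Y}(z)\equiv\det\left[\begin{array}{c}1\ \ z\ \ \cdots\ \ z^k\\
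Y^HK(x)\end{array}\right].
\]
For every vector $w$ we have $w^Hq_{x,Y}(A)x=\det([w,Y]^HK(x))$, and therefore
$\|q_{x,Y}(A)x\|\leq D(x)$. Conversely, suppose that $D(x)>0$, that
$\deg p\leq k$, and that $w\equiv p(A)x$ is a unit vector. Choose $Y$ so that
$[w,Y]$ is an orthonormal basis of the range of $K(x)$. The coefficient vectors
of $p$ and $q_{x,Y}$ both lie in the one-dimensional kernel of $Y^HK(x)$, and
$|w^Hq_{x,Y}(A)x|=D(x)$. Thus $q_{x,Y}$ is a unimodular multiple of $D(x)p$.

By a {\em weight} we mean a finite product
$W(x)=\prod_i|y_i^Hx|^{d_i}$ with unit vectors $y_i$ and positive exponents
$d_i$ that sum to $d$. Let $M_W$ be the maximum of $DW$ on the unit sphere, and
let ${\cal M}$ be the set of all pairs
\[
(x,p)\quad\mbox{with}\quad\|x\|=1,\quad
p=\alpha\,\frac{W(x)}{M_W}\,q_{x,Y},\quad|\alpha|\leq1,
\]
where $W$ and $Y$ are arbitrary. The mean of $\log(DW)$ over the unit sphere is
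finite and does not depend on $W$. So $M_W$ is bounded away from zero, and the
polynomials in ${\cal M}$ have uniformly bounded coefficients. By the previous
paragraph, $\|p(A)x\|\leq1$ for all $(x,p)\in{\cal M}$. Moreover, if $\|x\|=1$,
$D(x)>0$ and $\deg p\leq k$, then
\begin{equation}\label{eqn:member}
\|p(A)x\|\leq\frac{D(x)W(x)}{M_W}\ \mbox{ for some weight }W
\quad\Longrightarrow\quad(x,p)\in{\cal M}.
\end{equation}

We write $h[z,\zeta]\equiv(h(\zeta)-h(z))/(\zeta-z)$ for divided differences.
Let $\sigma(z)$ be the smallest singular value of $A-zI$, and let $y_z$ be a
unit vector with $\|y_z^H(A-zI)\|=\sigma(z)$. Set
\[
\eta\equiv\frac1{16k},\qquad
\omega(z)\equiv\sup_{(x,p)\in{\cal M}}\|p[z,A]x\|,\qquad
\rho(z)\equiv\sigma(z)\max\Bigl\{\omega(z),\frac1{|z|}\Bigr\}.
\]
The function $\rho$ is continuous on $\C\setminus\{0\}$. If $\rho(z)<\eta$, then
$\sigma(z)<\eta|z|$, and hence
\begin{equation}\label{eqn:annulus}
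\frac1{(1+\eta)\|A^{-1}\|}\leq|z|\leq\frac{\|A\|}{1-\eta},\qquad
z\in S\equiv\{z:\re z\geq-\eta|z|\}.
\end{equation}
For the second assertion we used that $\sigma(z)\geq|\re z|$ when $\re z<0$. We
can thus choose a finite union $\Sigma$ of closed disks of positive radius such
that
\[
\{z:\rho(z)\leq\eta/2\}\subseteq\Sigma\subseteq\{z:\rho(z)<\eta\}.
\]
The spectrum of $A$ lies in the interior of $\Sigma$. From
$p(z)I=p(A)-(A-zI)p[z,A]$ we obtain
\begin{equation}\label{eqn:pseudo}
|p(z)|\,|y_z^Hx|\leq|y_z^Hp(A)x|+\eta\qquad
\mbox{for all }z\in\Sigma,\ (x,p)\in{\cal M}.
\end{equation}
Finally, let
\[
E\equiv\min_{p\in\pi_k}\max_{z\in\Sigma}|p(z)|>0.
\]
In the next proof we find a vector that is not too close to any of several
hyperplanes by maximizing a product of linear forms. This device comes from the
complex polarization and plank problems; see~\cite{Ar1998,Ba2001}.

\medskip
\begin{lemma}\label{lem:set}
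{\rm(a)} If $(x,p)\in{\cal M}$, then $|p|\leq5\sqrt d$ on $\Sigma$.

{\rm(b)} If $d=k+1$, then $E\leq5\Psi_k(A)$.
\end{lemma}

\begin{proof}
We will use that for a unit vector $x$ the mean of $\log\|x+\tau u\|$ over the
circle $|\tau|=s$ is at most $\frac12\log(1+s^2\|u\|^2)$.

(a) Fix $z\in\Sigma$, $W$ and $Y$, and put $f(x)\equiv|q_{x,Y}(z)|W(x)/M_W$.
Then $\log f$ is plurisubharmonic or identically $-\infty$. By
\eqref{eqn:pseudo} and homogeneity,
\[
f(x)\,|y_z^Hx|\leq2\|x\|^{d+k+1}\qquad\mbox{for all }x\in\C^n.
\]
Apply this to $x+\tau y_z$ with $\|x\|=1$, take logarithms, and average over
$|\tau|=s$. This gives $f(x)\,s\leq2(1+s^2)^{(d+k+1)/2}$. The choice
$s^{-2}=d+k+1\leq2d$ yields $f(x)\leq2\sqrt{2ed}\leq5\sqrt d$.

(b) On the polynomials of degree at most $k$, with the maximum norm on $\Sigma$,
the functional $p\mapsto Ep(0)$ has norm one. By the theorems of Hahn--Banach
and Carath\'eodory, there are at most $2k+3$ points $z_i\in\Sigma$ and positive
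numbers $\alpha_i$ with sum one such that
\begin{equation}\label{eqn:dual}
E\,|p(0)|\leq\sum_i\alpha_i|p(z_i)|\qquad\mbox{whenever }\deg p\leq k.
\end{equation}
Write $y_i\equiv y_{z_i}$, let $W(x)\equiv\prod_i|y_i^Hx|^{(k+1)\alpha_i}$, and
let $x$ be a unit vector with $D(x)W(x)=M_W$. For any $u\in\C^n$ and
$\tau\in\C$,
\[
D(x+\tau u)W(x+\tau u)\leq M_W\|x+\tau u\|^{2k+2}.
\]
We average the logarithms over $|\tau|=s$, using the mean value inequality for
$\log D$ and Jensen's formula for each factor of $W$. The result is
\[
\sum_i\alpha_i\log^+\frac{s\,|y_i^Hu|}{|y_i^Hx|}\leq\log(1+s^2\|u\|^2).
\]
Integration with respect to $ds/s^2$ over $(0,\infty)$ gives
\[
\sum_i\alpha_i\frac{|y_i^Hu|}{|y_i^Hx|}\leq\pi\|u\|.
\]
In particular, $u=y_i$ shows that $\alpha_i/|y_i^Hx|\leq\pi$. Now let $p$ be the
$k$th GMRES polynomial of $x$, rescaled so that $\|p(A)x\|=1$. Then
$|p(0)|\geq1/\Psi_k(A)$, and $(x,p)\in{\cal M}$ by \eqref{eqn:member}. Combining
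\eqref{eqn:dual} and \eqref{eqn:pseudo} with these two estimates we get
$E/\Psi_k(A)\leq\pi+(2k+3)\pi\eta<5$.
\end{proof}
\medskip

In the next three lemmas we assume that $E\leq1/e$. Let $\Omega$ be the
unbounded component of $\C\setminus\Sigma$. It is regular for the Dirichlet
problem, and it contains $\C\setminus S$ and the origin. Let $g(z,w)$ be the
Green function of $\Omega\cup\{\infty\}$, extended by zero for $z\notin\Omega$.
We set $G(z)\equiv k\,g(z,\infty)$ and $\gamma\equiv G(0)$. Then
\[
G(z)=\gamma+\int\log|1-z/w|\,d\mu(w),
\]
where $\mu$ is $k$ times the equilibrium measure of $\Sigma$. The
Bernstein--Walsh inequality states that
\begin{equation}\label{eqn:BW}
|p(z)|\leq e^{G(z)}\max_{\Sigma}|p|\qquad\mbox{whenever }\deg p\leq k,
\end{equation}
and hence $\gamma\geq\log(1/E)\geq1$. We measure the growth of $G$ by the
increasing function
\[
Q(t)\equiv\int\log(1+t^2/|w|^2)\,d\mu(w),\qquad t\geq0,
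\]
which satisfies $Q(\beta t)\leq\beta^2Q(t)$ for $\beta\geq1$. Since $G\geq0$,
\begin{equation}\label{eqn:upper}
G(z)\leq G(z)+G(-z)\leq2\gamma+Q(|z|).
\end{equation}
For $\zeta\in S$ we have $|1+\zeta|^2\geq(1-\eta)(1+|\zeta|^2)$, so that
\begin{equation}\label{eqn:sector}
\log|1+\zeta|\geq\tfrac12\log(1+|\zeta|^2)-\eta.
\end{equation}
Applying this to $\zeta=t/w$ we find
\begin{equation}\label{eqn:lower}
G(-t)\geq\tfrac12\bigl(\gamma+Q(t)\bigr),\qquad t\geq0.
\end{equation}

\medskip
\begin{lemma}\label{lem:resolvent}
For all $z\notin\Sigma$,
\[
|z|\,\|(zI-A)^{-1}\|\leq Ck\sqrt d\,\exp\bigl(2\gamma+9Q(|z|)\bigr).
\]
\end{lemma}

\begin{proof}
If $z\notin S$, then the left hand side is at most $1/\eta$. So let
$z\in S\setminus\Sigma$ and $t\equiv|z|>0$. Consider the half plane
$H\equiv\{\zeta:\re\zeta>-t\}$ and the reflection
$\zeta^*\equiv-2t-\overline\zeta$ in its boundary. For $w\in\Sigma$ let
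$\widehat w$ be the one of the points $w,w^*$ that is not in $H$. There is a
function $\theta$, analytic and without zeros in $H$, such that
\[
-\log|\theta(\zeta)|=\gamma+\int\log\frac{|\zeta-\widehat w|}{|w|}\,d\mu(w).
\]
For $\zeta\in H$ we have
$|\zeta-\widehat w|=\max\{|\zeta-w|,|\zeta^*-w|\}$, and thus
$|\theta|\leq e^{-G}$ in $H$. If $(x,p)\in{\cal M}$, then
Lemma~\ref{lem:set}(a) and \eqref{eqn:BW} give
\[
|\theta|\leq1\quad\mbox{and}\quad|\theta p|\leq5\sqrt d\qquad\mbox{in }H.
\]

Next we bound $|\theta(z)|$ from below. Note that $|z^*|\leq3t$. If
$\re w\geq-t$, then $|z-\widehat w|=|z^*-w|$. If $w\in\Sigma$ and $\re w<-t$,
then $|w|>t/\eta$, and
\[
\frac{|z-\widehat w|}{|z^*-w|}\leq\frac{|w|+t}{|w|-3t}\leq1+5\eta.
\]
Together with \eqref{eqn:upper} this shows that
\[
-\log|\theta(z)|\leq G(z^*)+5k\eta\leq2\gamma+9Q(t)+1.
\]

The distance of $z$ from $\partial H$ is at least $(1-\eta)t$. If $h$ is
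analytic with $|h|\leq1$ in $H$, then the maximum principle gives
$|h[z,\zeta]|\leq3/t$ for $\zeta\in H$. Since ${\cal F}(A)$ lies in the right
half plane, von Neumann's inequality~\cite{Ne1951} yields $\|h[z,A]\|\leq3/t$.
We apply this to both terms on the right of the product rule
\[
\theta(z)\,p[z,A]x=(\theta p)[z,A]\,x-\theta[z,A]\,p(A)x,
\]
and obtain $t\,\omega(z)\leq C\sqrt d\exp(2\gamma+9Q(t))$. Finally,
$z\notin\Sigma$ implies $\rho(z)>\eta/2$, i.e.,
$t/\sigma(z)<32k\max\{t\,\omega(z),1\}$.
\end{proof}
\medskip

To compensate for the factor $e^{9Q}$ we will place poles on the negative real
axis. The following estimate controls their cost. For $a>0$ we write
$\mu_a\equiv\mu(\{w:|w|\leq a\})$.

\medskip
\begin{lemma}\label{lem:green}
If $a>0$ and $|z+a|\geq a/2$, then $\mu_a\,g(z,-a)\leq56\,G(z)$.
\end{lemma}

\begin{proof}
Consider
\[
u(z)\equiv\int_{|w|\leq a}\log\frac{|z-w|}{|z+a|}\,d\mu(w).
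\]
For $|z|\geq2a$ we have $|u(z)|\leq\mu_a\log3$. The function $G-u$ is
subharmonic in $\C$. By \eqref{eqn:upper} and the maximum principle, for
$|z|\leq2a$,
\[
-u(z)\leq G(z)-u(z)\leq L\equiv2\gamma+4Q(a)+\mu_a\log3.
\]
Hence $u\geq-L$ everywhere. The function $u-\mu_a\,g(\cdot,-a)$ has removable
singularities at $-a$ and $\infty$, so it is harmonic in
$\Omega\cup\{\infty\}$. Its lower limits on $\partial\Omega$ are at least $-L$,
and therefore $\mu_a\,g(\cdot,-a)\leq u+L$ in $\Omega$.

On the circle $|z+a|=a/2$ we have $u\leq\mu_a\log5$. Using
$\mu_a\log2\leq Q(a)$ and \eqref{eqn:lower}, we get on this circle
\[
\mu_a\,g(z,-a)\leq2\gamma+8Q(a)\leq16\,G(-a)\leq56\,G(z).
\]
The last step is Harnack's inequality in the disk $|z+a|<0.9a$, which does not
meet $S$. The maximum principle extends the inequality to the part of $\Omega$
outside the circle, and both sides vanish for $z\notin\Omega$.
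\end{proof}
\medskip

We will also need H\"ormander's theorem~\cite[Theorem~4.4.2]{Ho1990} in one
variable: If $F$ is subharmonic in $\C$ and $\int|h|^2e^{-2F}<\infty$, then the
equation $\partial u/\partial\overline z=h$ has a solution with
\begin{equation}\label{eqn:Hormander}
\int|u|^2e^{-2F}(1+|z|^2)^{-2}\leq\int|h|^2e^{-2F}.
\end{equation}
Here the integrals are taken with respect to area. The way we use this theorem
to construct an entire function with a prescribed value at one point is
standard; see~\cite[Section~4.4]{Ho1990}.

\medskip
\begin{lemma}\label{lem:polynomial}
Let $\ell\equiv\min\{4k,\,\max\{2,\,k\gamma^{-1}\log(5\xi^2)\}\}$. Then for all
integers $m\geq C\log\ell$,
\[
\varphi_{mk}(A)\leq\Bigl(\frac d{k+1}\Bigr)^{1/2}E^{3m/4}.
\]
\end{lemma}

\begin{proof}
Scale $A$ and $\Sigma$ by a common positive factor so that
$\min_\Sigma|z|=1$. This does not affect Lemmas~\ref{lem:resolvent}
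and~\ref{lem:green}. By \eqref{eqn:annulus}, $T\equiv\max_\Sigma|z|\leq2\xi$.

{\em Step 1: Two estimates for $Q$.}
Let $p\in\pi_k$ attain the value $E$, and let $z_1\in\Sigma$ with $|z_1|=1$. For
$t\geq1$, the Schwarz lemma, \eqref{eqn:BW} and \eqref{eqn:upper} give
\[
1-1/e\leq|p(z_1)-1|\leq\frac2t\max_{|z|=t}|p(z)|
\leq\frac2{et}\,e^{2\gamma+Q(t)}.
\]
Since $\gamma\geq1$, it follows that
\begin{equation}\label{eqn:growth}
\log(1+t^2)\leq6\gamma+2Q(t),\qquad t\geq0.
\end{equation}
Put $s_0\equiv k/\ell$, which is the larger of $1/4$ and
$\min\{k/2,\gamma/\log(5\xi^2)\}$. We claim that
\begin{equation}\label{eqn:first}
s_0\log(1+t^2)\leq\tfrac32\gamma+\tfrac12Q(t),\qquad t\geq0.
\end{equation}
For $s_0=1/4$ this is \eqref{eqn:growth}. In the other case it follows from
$1+t^2\leq5\xi^2(1+t^2/T^2)$ and $k\log(1+t^2/T^2)\leq Q(t)$.

{\em Step 2: A subharmonic function.}
For $1\leq a\leq T$ let
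\[
h_a(z)\equiv g(z,-a)+\log|1+z/a|.
\]
This function is continuous in $\C$ and harmonic in $\Omega$. By the maximum
principle it depends continuously on $a$, uniformly in $z$. The difference
$h_a(z)-\frac12\log(1+|z|^2/a^2)$ is superharmonic and bounded in $\Omega$, and
by \eqref{eqn:sector} it is at least $-\eta$ outside $\Omega$. Hence it is at
least $-\eta$ everywhere.

For $0<s\leq k$ let $a(s)\equiv\min\{a:\mu_a\geq s\}$. Then $1\leq a(s)\leq T$
and $Q(t)=\int_0^k\log(1+t^2/a(s)^2)\,ds$. Define
\[
V(z)\equiv\int_{s_0}^kh_{a(s)}(z)\,ds,\qquad
\Pi(z)\equiv\int_{s_0}^kg(z,-a(s))\,ds.
\]
The lower bound on $h_a$ and \eqref{eqn:first} give
\begin{equation}\label{eqn:V}
V(z)\geq\tfrac12\Bigl(Q(|z|)-s_0\log(1+|z|^2)\Bigr)-k\eta
\geq\tfrac14Q(|z|)-\gamma.
\end{equation}
If $z$ lies in the sector $S'\equiv\{z:\re z\geq-|z|/2\}$, then
Lemma~\ref{lem:green} applies for every $a$. Since $\mu_{a(s)}\geq s$, we obtain
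\begin{equation}\label{eqn:Pi}
\Pi(z)\leq56\,G(z)\int_{s_0}^k\frac{ds}s=\Lambda\,G(z),\qquad
\Lambda\equiv56\log\ell,\quad z\in S'.
\end{equation}

For $m\geq48\Lambda$ let $F\equiv mG-48V$. This function is continuous in $\C$
and harmonic in $\Omega$. A point $z_0\notin\Omega$ is an interior point of
$S'$. Near $z_0$ the function $F$ differs by a harmonic function from
$mG-48\Pi$, which is nonnegative by \eqref{eqn:Pi} and vanishes at $z_0$. So $F$
satisfies the local mean value inequality at $z_0$ as well, and $F$ is
subharmonic in $\C$. From \eqref{eqn:V}, \eqref{eqn:Pi} and $V(0)=\Pi(0)$ we
have
\begin{equation}\label{eqn:F}
F(z)\leq mG(z)-12Q(|z|)+48\gamma,\qquad F(0)\geq(m-48\Lambda)\gamma.
\end{equation}

{\em Step 3: A polynomial.}
The open unit disk is contained in $\Omega$. There we can write $F=\re\Phi$ with
$\Phi$ analytic and $\Phi(0)=F(0)$. Fix a smooth function $\chi$ with compact
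support in the unit disk and $\chi=1$ for $|z|\leq1/2$. Let $u$ be as in
\eqref{eqn:Hormander} for $h=z^{-1}e^\Phi\,\partial\chi/\partial\overline z$.
Then $f\equiv\chi e^\Phi-zu$ is entire, and
\begin{equation}\label{eqn:L2}
f(0)=e^{F(0)},\qquad\int|f|^2e^{-2F}(1+|z|^2)^{-3}\leq C.
\end{equation}
By \eqref{eqn:F}, $F(z)\leq(m-24)k\log|z|+O(1)$ as $z\to\infty$. Hence $f$ is a
polynomial of degree less than $(m-24)k+2\leq mk$.

{\em Step 4: The norm of $f(A)$.}
Let $U\equiv\{z:0<G(z)<1/m\}$. By Harnack's inequality, $G\geq1/3$ for
$|z|\leq1/2$, so that $|z|>1/2$ in $U$. Lemma~\ref{lem:resolvent},
\eqref{eqn:growth} and \eqref{eqn:F} now show that
\begin{equation}\label{eqn:product}
\|(zI-A)^{-1}\|\,e^{F(z)}(1+|z|^2)^{3/2}\leq Ck\sqrt d\,e^{59\gamma},
\qquad z\in U,
\end{equation}
because the terms $9Q$, $-12Q$ and $3Q$ in the exponent cancel. For almost every
$s>0$ the level set $\{G=s\}$ is a smooth contour around the spectrum of $A$,
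and the integral of $|\nabla G|$ along it equals $2\pi k$. We represent $f(A)$
by the Cauchy integral over this contour and integrate over $0<s<1/m$. The
coarea formula gives
\[
\frac{\|f(A)\|}m\leq\frac1{2\pi}\int_U|f|\,\|(zI-A)^{-1}\|\,|\nabla G|,
\qquad\int_U|\nabla G|^2=\frac{2\pi k}m.
\]
By the Cauchy--Schwarz inequality, \eqref{eqn:L2} and \eqref{eqn:product}, we
have $\|f(A)\|\leq C\sqrt{md}\,k^{3/2}e^{59\gamma}$. Division by $f(0)$ yields
\[
\varphi_{mk}(A)\leq C\Bigl(\frac d{k+1}\Bigr)^{1/2}\sqrt m\,k^2\,
\exp\bigl(-(m-48\Lambda-59)\gamma\bigr).
\]
Here $k=\ell s_0\leq\ell\gamma$, $\ell\geq2$ and $\gamma\geq1$. If
$m\geq C\log\ell$ with $C$ large enough, then the right hand side is at most
$(d/(k+1))^{1/2}e^{-3m\gamma/4}$, and $e^{-\gamma}\leq E$.
\end{proof}
\medskip

The main theorem follows by combining Lemmas~\ref{lem:set}
and~\ref{lem:polynomial}.

\medskip
\begin{theorem}\label{thm:main}
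There is an absolute constant $C$ with the following property. If
$A\in\C^{n\times n}$ satisfies $0\notin{\cal F}(A)$, if $0<\eps\leq1/2$, and if
$k=\kwc(\eps)$, then
\begin{equation}\label{eqn:main}
\varphi_j(A)\leq\eps^{\,j/(2k)}\qquad\mbox{for all }\
j\geq Ck\log\bigl(2\min\{k,\xi\}\bigr).
\end{equation}
In particular, \eqref{eqn:counts} holds.
\end{theorem}

\begin{proof}
If the minimal polynomial of $A$ has degree at most $16k$, then
$\varphi_j(A)=0$ for $j\geq16k$. Otherwise we use the lemmas with $16k$ in place
of $k$ and with $d=16k+1$. Restarting GMRES every $k$ steps shows that
$\Psi_{16k}(A)\leq\eps^{16}$. By Lemma~\ref{lem:set}(b),
\[
E\leq5\eps^{16}\leq\eps^{13}<1/e,\qquad\gamma\geq13\log(1/\eps).
\]
From $\Psi_{k-1}(A)>\eps$ and \eqref{eqn:Starke} we get
$k\leq1+2\xi\log(1/\eps)\leq4\xi\log(1/\eps)$, and hence $16k/\gamma\leq5\xi$.
The number $\ell$ in Lemma~\ref{lem:polynomial} therefore satisfies
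\[
\ell\leq\min\{64k,\,5\xi\log(5\xi^2)\},\qquad
\log\ell\leq C\log\bigl(2\min\{k,\xi\}\bigr).
\]
For $j$ as in \eqref{eqn:main}, with a sufficiently large constant, the lemma
applies to $m=\lfloor j/(16k)\rfloor\geq5$. It gives
$\varphi_j(A)\leq\eps^{39m/4}\leq\eps^{8(m+1)}\leq\eps^{j/(2k)}$.
\end{proof}
\medskip

The number $\eps^{1/k}$ is the mean convergence factor that $k$ steps of GMRES
are guaranteed to achieve. After the delay in \eqref{eqn:main}, ideal GMRES
achieves at least its square root. Since a polynomial in $\pi_j$ is a product of
factors $1-\alpha z$, a Richardson iteration with one fixed sequence of complex
parameters matches the worst-case iteration count of full GMRES up to the
logarithm in \eqref{eqn:counts}. Read in the other direction,
\eqref{eqn:counts} says that semidefinite programming determines the worst-case
iteration count up to the same factor. For a family of problems with bounded
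$\xi$, the two counts are comparable uniformly for all $\eps\leq1/2$.

\section{Notes about the sharpness of Theorem~\ref{thm:main}}\label{sec:sharp}

The logarithm enters the proof through the integral in \eqref{eqn:Pi}, which
adds up contributions from different scales $|z|$. We will now show that losses
at different scales do accumulate. Fix $0<\eps\leq1/2$. We say that $A$ has
{\em type} $(k,K)$ if its Hermitian part is positive definite and
\[
\Psi_k(A)<\eps,\qquad\varphi_{K-1}(A)>1-\eps.
\]
We will enlarge such a matrix by blocks $N=N(\tau)$ of fixed order, where
$\tau\to\infty$. Constants in estimates involving $\tau$ may depend on
everything except $\tau$ and the vectors and polynomials that are quantified.
We say that $N$ has {\em class} $(j,i,\alpha)$ if $\|N\|\to0$ and the following
hold:
\begin{itemize}
\item[(i)] For each unit vector $v$ there is a monic polynomial $q$ of degree
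$j$, whose other coefficients are $o(1)$, with $\|q(N)v\|=O(1/\tau)$.
\item[(ii)] Every monic polynomial $q$ of degree $i-1$ satisfies
$\|q(N)\|\geq c\tau^{-\alpha}$.
\end{itemize}

\medskip
\begin{lemma}\label{lem:append}
Let $A$ have type $(k,K)$ and let $N$ have class $(j,i,\alpha)$ with
$0\leq\alpha<K/k$. Suppose that the minimal polynomial of $A$ has degree at
least $K+i$. If $\alpha/K<\beta<1/k$ and $\lambda=\tau^\beta$, then
$A'\equiv A\oplus\lambda(I-N)$ has type $(k+j,K+i)$ for large $\tau$.
\end{lemma}

\begin{proof}
The Hermitian part of $A'$ is positive definite once $\|N\|<1$. By compactness,
there are $\eps'<\eps$ and a finite subset of $\pi_k$ that contains, for each
vector $v'$, a polynomial $p$ with $\|p(A)v'\|\leq\eps'\|v'\|$. Given a vector
$(v',v'')$, take this $p$, take $q$ as in (i) for $v''$, and consider
$p(z)\,q(1-z/\lambda)/q(1)\in\pi_{k+j}$. On the first block the factor
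$q(I-A/\lambda)/q(1)$ tends to $I$. On the second block the residual norm is
$O(\lambda^k/\tau)\|v''\|=o(1)\|v''\|$. Thus $\Psi_{k+j}(A')<\eps$ for large
$\tau$.

Now suppose that there are $f_\tau\in\pi_{K+i-1}$ with
$\|f_\tau(A')\|\leq1-\eps$ along a sequence $\tau\to\infty$. We pass to
subsequences as needed. The assumption on the minimal polynomial makes the
coefficients of $f_\tau$ bounded, so $f_\tau\to f$. We have
$\|f(A)\|\leq1-\eps$ and hence $\deg f\geq K$. The largest modulus $M_\tau$ of a
coefficient of $f_\tau(\lambda z)$ is therefore at least $c\lambda^K$, and
$f_\tau(\lambda z)/M_\tau$ tends to a nonzero polynomial divisible by $z^K$.
This limit vanishes at $z=1$ to some order $l$ with $0\leq l\leq i-1$. By
continuity of the zeros,
\[
f_\tau(\lambda(1-\zeta))=M_\tau\,q_\tau(\zeta)\,h_\tau(\zeta),
\]
where $q_\tau$ is monic of degree $l$, and $h_\tau$ tends to a polynomial that
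does not vanish at $0$. Since $\|N\|\to0$, the matrices $h_\tau(N)^{-1}$ are
bounded, and (ii) gives
$\|q_\tau(N)\|\geq\|N^{i-1-l}q_\tau(N)\|\geq c\tau^{-\alpha}$. Consequently
$\|f_\tau(A')\|\geq c\tau^{\beta K-\alpha}\to\infty$, a contradiction.
\end{proof}
\medskip

Let $J_m$ be the $m\times m$ matrix with ones on the first subdiagonal and zeros
elsewhere. Clearly $J_m/\tau$ has class $(1,m,m-1)$. With such blocks the ratio
$K/k$ can be brought close to the next integer. To pass that integer we need a
second kind of block. Like the matrices in~\cite{To1997,FaLiTi2013}, it couples
two Jordan blocks. It exploits the classical fact that a triangular matrix can
agree with some polynomial in $J_m$ on each vector without being such a
polynomial; see~\cite{DeFi1975}.

\medskip
\begin{example}\label{ex:block}
{\rm Let $m\geq1$, $r\equiv m+2$, $j\equiv2r$ and $J\equiv J_r$. We number rows,
columns and the standard basis vectors $e_l$ starting from zero. Define
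$B\equiv(I+J)^{1/j}$ by the binomial series, so that $B^j=(-B)^j=I+J$. With
$Z\equiv\tau e_0e_0^T$ and $T\equiv\tau^{5r}I+Z$ let
\[
N_0\equiv\left[\begin{array}{cc}I&-T\\0&I\end{array}\right]
\left[\begin{array}{cc}B&0\\0&-B\end{array}\right]
\left[\begin{array}{cc}I&T\\0&I\end{array}\right].
\]
For any polynomial $q$, the diagonal blocks of $q(N_0)$ are $q(\pm B)$, and the
upper right block is
\begin{equation}\label{eqn:offdiag}
O(q)\equiv q(B)Z-Zq(B)+T\bigl(q(B)-q(-B)\bigr).
\end{equation}
Let $N_1$ be the weighted shift of order $mj+1$ whose subdiagonal consists of
$m$ copies of the $j$ numbers $\tau^2,\dots,\tau^2,\tau^{-2(j-1)}$. Then
$\|N_1\|=\tau^2$, $\|N_1^j\|=1$, and $N_1^le_0=\tau^{2(l\bmod j)}e_l$ for
$l\leq mj$. Put $\widetilde N\equiv N_0\oplus N_1$, so that
$\|\widetilde N\|=O(\tau^{5r})$.

{\em Each unit vector $v$ admits a monic polynomial
$q(\zeta)=\zeta^j-1+o(1)$ of degree $j$ with $\|q(\widetilde N)v\|=O(1)$.}
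Write the part of $v$ that belongs to the second block of $N_0$ as $P(J)e_0$,
with $\deg P<r$. Set
\[
X\equiv\left\{\begin{array}{ll}
0,&|P(0)|\leq1/\tau,\\
-\tau P(0)\,J\,P(J)^{-1},&|P(0)|>1/\tau.
\end{array}\right.
\]
Then $\|X\|=O(\tau^r)$. Since $JZ-ZJ=\tau e_1e_0^T$, in both cases
\[
\|(JZ-ZJ+X)P(J)e_0\|\leq1.
\]
The matrix $X$ is a polynomial in $J=B^j-I$. Hermite interpolation at $\pm1$
gives a polynomial $s$ of degree less than $j$, with coefficients
$O(\tau^{-4r})$, such that $s(B)=\tau^{-5r}X$ and $s(-B)=0$. For
$q(\zeta)\equiv\zeta^j-1+s(\zeta)$ the matrices $q(\pm B)$ and $q(N_1)$ are
bounded, and $O(q)=JZ-ZJ+X+\tau^{-5r}XZ$, where the last term tends to zero.
This proves the assertion.

{\em Every monic polynomial $q$ of degree $mj$ satisfies
$\|q(\widetilde N)\|\geq\tau/3$ for large $\tau$.}
We may assume that $\|q(N_1)\|\leq\tau$. Then the coefficient of $\zeta^l$ in
$q$ is at most $1/\tau$ in modulus unless $j$ divides $l$. Hence
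$q(B)=f(J)+O(1/\tau)$ for a monic polynomial $f$ of degree $m$. The matrices
$q(\pm B)$ are lower triangular Toeplitz, and only the zeroth row of $Z$ is
nonzero. So \eqref{eqn:offdiag} gives
\begin{equation}\label{eqn:entries}
O(q)_{l,0}-O(q)_{l+1,1}=\tau\,q(B)_{l,0},\qquad1\leq l\leq m.
\end{equation}
For $l=m$ the right hand side is $\tau+O(1)$, and the assertion follows.

Now consider $N\equiv\tau^{-6r}\widetilde N$. The two assertions become
$\|q(N)v\|=O(\tau^{-12r^2})$ and $\|q(N)\|\geq\frac13\tau^{1-12r^2m}$ for the
correspondingly rescaled monic polynomials. With $\tau^{12r^2}$ as the new
parameter, $N$ has class
\begin{equation}\label{eqn:class}
\Bigl(2r,\ 2rm+1,\ m-\frac1{12r^2}\Bigr).
\end{equation}}
\end{example}

\medskip
\begin{theorem}\label{thm:sharp}
There is an absolute constant $c>0$ with the following property. For every
sufficiently large $k$ and every $0<\eps\leq1/2$, there is a matrix $A$ with
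positive definite Hermitian part such that
\[
\Psi_k(A)<\eps\qquad\mbox{and}\qquad\varphi_j(A)>1-\eps\quad
\mbox{for all }\ j\leq c\,\frac{k\log k}{\log\log k}.
\]
\end{theorem}

\begin{proof}
We start with $I-\frac\eps2J_L$, which has type $(1,1)$, and append blocks by
Lemma~\ref{lem:append}. The types that occur do not depend on $L$. Thus $L$ can
be chosen in advance so large that the assumption on the minimal polynomial
always holds.

Put $k_0\equiv1$. Suppose that we have reached a type $(k_{m-1},K)$ with
$K>(m-1)k_{m-1}$, and let $r\equiv m+2$. Call $mk'-K'$ the deficit of a type
$(k',K')$. At this point it is less than $k_{m-1}$. We first append
$12r^2k_{m-1}$ blocks of class $(1,m,m-1)$. Each of them preserves the deficit
and the inequality $K'/k'>m-1$. Afterwards $K'/k'>m-1/(12r^2)$, so that blocks
of class \eqref{eqn:class} are admissible. Each of these preserves the last
inequality and lowers the deficit by one. After $k_{m-1}$ of them the deficit is
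negative, and we have a type $(k_m,K')$ with
\[
K'>mk_m,\qquad k_m=(1+2r+12r^2)\,k_{m-1}.
\]

It follows that $\log k_m\leq Cm\log(m+2)$. For a given large $k$, let $m$ be
maximal with $k_m\leq k$. Then $m\geq c\log k/\log\log k$. Appending $k-k_m$
blocks of class $(1,m+1,m)$ we reach a type $(k,K)$ with $K>mk$.
\end{proof}
\medskip

Theorems~\ref{thm:main} and~\ref{thm:sharp} determine the largest possible value
of $\kid(\eps)$, for $0\notin{\cal F}(A)$ and $\kwc(\eps)\leq k$, up to a factor
of order $\log\log k$. We do not know which of the two orders is the correct one.

Example~\ref{ex:block} also shows that Theorem~\ref{thm:main} fails without the
assumption $0\notin{\cal F}(A)$. Take $A=\zeta_0I-\widetilde N$ with a large
fixed $\zeta_0$. By the first assertion of the example, $\Psi_j(A)<\eps$ for
large $\tau$. On the other hand, let $\deg q\leq mj$, $q(\zeta_0)=1$ and
$\|q(\widetilde N)\|\leq1$. The block $N_1$ forces
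$q(\zeta)=f(\zeta^j-1)+O(\tau^{-2})$ with $\deg f\leq m$. By
\eqref{eqn:entries}, all nonconstant coefficients of $f$ are $O(1/\tau)$. Hence
$q(1)\to1$, and $1$ is an eigenvalue of $\widetilde N$. So
$\varphi_{mj}(A)\to1$, where $mj=j(j-4)/2$.

\section{Notes about random initial residuals}\label{sec:random}

The worst case was used in Section~\ref{sec:proof} only to bound $E$. The same
can be done with one random vector, at the price of a factor that depends on
$n$. We call a random vector {\em standard complex Gaussian} if its entries are
independent with density $\pi^{-1}e^{-|z|^2}$.

\medskip
\begin{theorem}\label{thm:random}
Let $A\in\C^{n\times n}$ satisfy $0\notin{\cal F}(A)$, let $k\geq1$ and
$0<\delta<1/2$, and let $r_0$ be standard complex Gaussian. Then with
probability at least $1-2\delta$,
\[
\varphi_j(A)\leq\frac{C\sqrt{nk^3}}\delta\,\frac{\|r_k\|}{\|r_0\|}
\qquad\mbox{for all }\ j\geq Ck\log(n/\delta).
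\]
\end{theorem}

\begin{proof}
We may assume that $k$ is smaller than the degree of the minimal polynomial of
$A$, so that $k_1\equiv k+1\leq n$. Put $s^2\equiv\delta/k_1$ and
$d\equiv4k_1^3n/\delta^2$. With an independent copy $r'$ of $r_0$ define
\[
\Delta\equiv\mathbb E_{r'}\log D(r_0+sr')-\log D(r_0).
\]
Plurisubharmonicity gives $\Delta\geq0$, and homogeneity gives
$\mathbb E\,\Delta=\frac{k_1}2\log(1+s^2)\leq\delta/2$. By Markov's inequality,
with probability at least $1-2\delta$ we have $D(r_0)>0$, $\Delta\leq1/2$ and
$\|r_0\|^2\leq n/\delta$. Fix such an $r_0$.

Let $y$ be a unit vector and $t\geq0$. A suitable linear combination $h(\zeta)$
of the maximal minors of $K(r_0+\zeta y)$ is a polynomial of degree at most
$k_1$ with $|h(\zeta)|\leq D(r_0+\zeta y)$ and equality at $\zeta=t$. Factoring
$h$ and using Jensen's formula, we get for every $R>0$
\[
\log D(r_0+ty)\leq\frac1{2\pi}\int_0^{2\pi}\log D(r_0+Re^{{\bf i}\vartheta}y)\,
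d\vartheta+k_1\log(1+t/R).
\]
Take $R=s|y^Hr'|$ and average over $r'$. The first term becomes
$\mathbb E_{r'}\log D(r_0+s\,yy^Hr')$, which is at most $\log D(r_0)+\Delta$ by
plurisubharmonicity. Since $\mathbb E\,|y^Hr'|^{-1}=\sqrt\pi<2$ and the
logarithm is concave,
\[
D(r_0+ty)\leq e^{1/2}D(r_0)(1+2t/s)^{k_1}.
\]
With $a\equiv t/\|r_0\|$ we have $2t/s\leq a\sqrt d/k_1$. By the
Cauchy--Schwarz and Bernoulli inequalities,
\[
(1+2t/s)^2\leq(1+1/k_1)(1+a^2d/k_1)\leq(1+1/k_1)(1+a^2)^{d/k_1}.
\]
Thus $D(r_0+ty)\leq e\,D(r_0)(1+a^2)^{d/2}$.

Let $v\equiv r_0/\|r_0\|$ and $W(x)\equiv|v^Hx|^d$. A unit vector $x$ with
$W(x)>0$ is a multiple of some $r_0+ty$ with $y\perp r_0$. For it we have
$W(x)=(1+a^2)^{-d/2}$ and $D(x)\leq D(r_0+ty)/\|r_0\|^{k_1}$. Hence
$M_W\leq e\,D(v)W(v)$. If $p$ is the $k$th GMRES polynomial of $r_0$ and
$\eps_k\equiv\|r_k\|/\|r_0\|$, then \eqref{eqn:member} shows that
$(v,p/(e\,\eps_k))\in{\cal M}$. Lemma~\ref{lem:set}(a) now yields
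$E\leq5e\sqrt d\,\eps_k$.

If $5e^2\sqrt d\,\eps_k\geq1$, then the claim follows from
$\varphi_j(A)\leq1$. Otherwise $E\leq1/e$, and Lemma~\ref{lem:polynomial} gives
$\varphi_{mk}(A)\leq\sqrt d\,E^{3m/4}\leq E$ for $m\geq C\log(n/\delta)$.
\end{proof}
\medskip

For $0\notin{\cal F}(A)$, fast convergence of a single run with such a random
initial residual therefore certifies, with high probability and up to the
factors in Theorem~\ref{thm:random}, fast convergence for all initial residuals.

\end{document}
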